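# A short proof of selection consistency for the "pre-conditioned" LASSO

Claude

*Autonomous unpublished manuscript*

## Abstract

Paul, Bair, Hastie and Tibshirani proved that, in a Gaussian latent factor model, the LASSO selects the correct predictors when the response is first replaced by its supervised principal components fit. We give a short proof. One deterministic inequality, which compares the estimate with the noiseless LASSO, rules out both false inclusions and false exclusions. No expansion of sample eigenvectors or of the projected response is needed. The argument also removes the sample splitting and the extra dimension condition in the original result. Finally, we show by an example that the probability bound originally stated for false inclusions fails in a logarithmically narrow range of penalties, and we give the correct bound there.

## 1 Introduction

This paper concerns variable selection in a linear model with many more predictors $p$ than observations $n$. The LASSO (Tibshirani 1996) is known to select consistently under an irrepresentable condition; see Meinshausen & Bühlmann (2006), Zhao & Yu (2006) and Wainwright (2009). Paul, Bair, Hastie & Tibshirani (2008), henceforth PBHT, proposed to denoise the response by supervised principal components (Bair et al. 2006) before running the LASSO. Their main result, Theorems 1 and 2 of that paper, is that this procedure is selection consistent. Wauthier et al. (2013) later compared several pre-conditioned LASSO methods, and Jia & Rohe (2015) studied one that also transforms the design. We know of no later proof of the PBHT theorems.

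PBHT proceed through perturbation bounds for individual eigenvalues and eigenvectors, and a many-term expansion of the projected response. They then study the signs of a LASSO restricted to the true support, and bound the gradient off the support in two separate cases. (We refer throughout to the arXiv text, which sets out this scheme and defers the details to an appendix that we have not seen.) The proof given here has two steps:

(a) Pythagoras' theorem and the eigenvalue equation show that the pre-conditioned response is close to the regression function.

(b) A single inequality shows that any response this close to the regression function gives the correct support.

The only probabilistic tools are the standard bound on the singular values of a Gaussian matrix and a $\chi^2$ tail bound. The two cases of PBHT merge, because their extra condition for the second case follows from their other assumptions.

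The ingredients have precedents. Step (a) uses the one-vector case of the $\sin\theta$ argument of Davis & Kahan (1970). The certificate in step (b) is that of Fuchs (2005), also used for Gaussian designs by Wainwright (2009) and Dossal et al. (2012). Using a certificate to bound the $\ell_1$ mass off the support is an idea of Grasmair et al. (2011); see also Dossal & Tesson (2012). Comparison with the noiseless LASSO appears in Javanmard & Montanari (2013) and van de Geer (2018). The usual primal–dual witness argument solves the *noisy* restricted problem, and controls false exclusions only when there are no false inclusions. Centering at the noiseless solution controls the two errors separately. This is needed here, because they can occur at different rates.

Indeed, one assertion of PBHT has to be corrected. Their Theorem 1 bounds the probability of a false inclusion by $O(n^{-c})$. This can fail when the response noise is large and the penalty is within a factor $\sqrt{\log n}$ of the noise level. We prove their bound outside that range, and inside it a bound that is sharp up to the constant in the exponent. Consistency, and their Theorem 2 with its stated rate, are proved for the whole range of penalties.

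Section 2 recalls the method and introduces an example. Section 3 gives the model, the assumptions and the results. Section 4 has some further remarks. All proofs are in the Appendix.

## 2 Pre-conditioning

The data are a response $Y\in\mathbb R^n$ and an $n\times p$ matrix $\mathbf X$ with columns $X_j$. Supervised principal components (SPC) retains the columns most correlated with $Y$ and regresses $Y$ on their first $K$ principal components. The fitted vector $\widetilde Y$ is the pre-conditioned response, and the LASSO is applied to $(\mathbf X,\widetilde Y)$.

### 2.1 Example: a two-factor model

Let $V_1,V_2,Z,e_1,\dots,e_p$ be independent standard normal variables. Take $p=n$ and $\sigma_1^2=n^{1/4}$, and draw each observation as

$$
\begin{gathered}
x_1=\sqrt{\tfrac32}\,V_1+\sqrt{\tfrac12}\,V_2+e_1,\qquad
x_2=\sqrt{\tfrac32}\,V_1-\sqrt{\tfrac12}\,V_2+e_2,\qquad x_j=e_j\quad(j>2),\\
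y=\tfrac4{\sqrt6}V_1+\sqrt2\,V_2+\sigma_1Z .
\end{gathered}\tag{1}
$$

Then $x_1,x_2$ have variances $3$ and covariance $1$, and their covariances with $y$ are $3$ and $1$. Hence $\mathbb E(y\mid x)=x_1$. Screening keeps both variables, and the LASSO has to discard the second. The projection removes the noise in all but two directions. We shall see that these two directions determine how often the LASSO errs.

## 3 Asymptotic analysis

Write $\langle a,b\rangle_n=a^Tb/n$, $\|a\|_n^2=\langle a,a\rangle_n$ and $S=\mathbf X^T\mathbf X/n$. For matrices, $\|\cdot\|$ is the operator norm.

### 3.1 Model for $\mathbf X$ and $Y$

The model of PBHT is

$$
\mathbf X=\sum_{k=1}^M\sqrt{\lambda_k}\,\mathbf v_k\mathbf u_k^T+\sigma_0\mathbf E,\qquad
Y=\sum_{k=1}^K\beta_k\mathbf v_k+\sigma_1Z,\qquad 1\le K\le M .
$$

The $\mathbf u_k\in\mathbb R^p$ are orthonormal and $\lambda_1\ge\dots\ge\lambda_M>0$. All entries of $\mathbf v_1,\dots,\mathbf v_M$, $\mathbf E$ and $Z$ are independent $N(0,1)$. Put $\lambda_k=0$ for $k>M$. The covariance $\Sigma$ of a row of $\mathbf X$ has eigenvalues $\ell_k=\lambda_k+\sigma_0^2$, and $\Sigma\mathbf u_k=\ell_k\mathbf u_k$.

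### 3.2 Least squares and feature selection

The response has variance $\sigma_{yy}=\|\beta\|_2^2+\sigma_1^2$. Its covariances with the predictors, and its regression vector, are

$$
(\Sigma_{jy})_{j\le p}=\sum_{k\le K}\beta_k\sqrt{\lambda_k}\,\mathbf u_k,\qquad
\theta=\sum_{k\le K}\frac{\beta_k\sqrt{\lambda_k}}{\ell_k}\,\mathbf u_k .\tag{2}
$$

By joint normality, $Y=\mathbf X\theta+\sigma_\varepsilon\varepsilon$, where $\varepsilon\sim N_n(0,I)$ is independent of $\mathbf X$ and $\sigma_1^2\le\sigma_\varepsilon^2\le\sigma_{yy}$. Let

$$
\mathcal A=\{j:\theta_j\ne0\},\qquad \mathcal B=\{j:\Sigma_{jy}\neq0\},\qquad
q_n=|\mathcal A|,\qquad \bar q_n=|\mathcal B|,\qquad s=\operatorname{sign}(\theta_{\mathcal A}).
$$

The aim is to recover $\mathcal A$.

### 3.3 Algorithm

**Step 1.** Let $\widehat{\mathcal B}$ consist of the $j$ with $|\langle X_j,Y\rangle_n|>\tau_n\|X_j\|_n\|Y\|_n$. Compute the $K$ leading eigenvectors $\tilde{\mathbf u}_k$ of $S_{\widehat{\mathcal B}\widehat{\mathcal B}}$.

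**Step 2.** Let $\widetilde Y$ be the orthogonal projection of $Y$ on the span of the vectors $\mathbf X_{\widehat{\mathcal B}}\tilde{\mathbf u}_k$.

**Step 3.** Apply the LASSO with penalty $\mu_n$ to $(\mathbf X,\widetilde Y)$.

As in PBHT, $K$ is known. Their analysis also uses a second, independent sample of size $n$ for Step 1. We allow this, for the screening alone or for all of Step 1, but do not require it.

### 3.4 Assumptions

The following are the conditions of PBHT, with their labels.

- **A1.** $\lambda_k-\lambda_{k+1}\ge C_0$ for $k\le K$, and $\lambda_1\le\Lambda_{\max}$. The positive numbers $C_0,\Lambda_{\max},\sigma_0$ are fixed.
- **A2.** $\sigma_1^2=O(n^{\kappa_0})$, with $0<\kappa_0<\frac12$.
- **A3.** $\bar q_n=O(n^{\kappa_1})$, with $0<\kappa_1<\frac12$.
- **A4.** $|\Sigma_{jy}|\ge\rho_n\sqrt{\Sigma_{jj}\sigma_{yy}}$ for $j\in\mathcal B$, where $\rho_n\sqrt{n/\log p}\to\infty$.
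- **A5.** $\sum_{k\le K}\lambda_k\|(\mathbf u_k)_{\mathcal B^c}\|_2^2=o\big(\bar q_n/(n\log n)\big)$.
- **A6.** $\min_{j\in\mathcal A}|\theta_j|\ge\eta_n$, where $\eta_n^{-1}=O(n^{\kappa_2})$, $\kappa_2<\frac12(1-\kappa)$ and $\kappa=\kappa_0\vee\kappa_1$.
- **A7.** $\|\Sigma_{\mathcal A^c\mathcal A}\Sigma_{\mathcal A\mathcal A}^{-1}s\|_\infty<\delta$, for a fixed $\delta<1$.
- **A8.** $\|\Sigma_{\mathcal A_j\mathcal A_j}^{-1}\Sigma_{\mathcal A_jj}\|_1<\vartheta$ for $j\in\mathcal A$, where $\mathcal A_j=\mathcal A\setminus\{j\}$ and $\vartheta$ is fixed.

Their condition A3′, a bound on $\log p$, will not be used. We make explicit two conventions of their setting: $\|\beta\|_2=O(1)$ and $p\ge n$. (If $p<n$, the proofs are unchanged provided $\log p$ is read as $\log n$. When $p$ is at least a power of $n$, this affects only constants.)

A1–A8 are in force from now on, and all statements are for $n$ large. Constants $C$ and terms $o(1)$ are nonrandom. They depend only on the constants and rates in the assumptions and on the exponent $c$ below, so the results are uniform in the parameters. By A1, $K\le\Lambda_{\max}/C_0$ and $\sigma_0^2I\preceq\Sigma\preceq CI$, and the coefficients of $\theta$ in (2) are bounded.

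Put $r_n=n^{(\kappa_1-1)/2}$. Let $h\in\mathbb R^p$ be supported on $\mathcal A$, with $h_{\mathcal A}=\Sigma_{\mathcal A\mathcal A}^{-1}s$.

**Lemma 1.**

(a) $\bar q_n\log p/n\to0$.

(b) $\|(\mathbf u_k)_{\mathcal B^c}\|_2=o(r_n)$ for $k\le K$. Moreover $\bar q_n\ge K$ and $\emptyset\ne\mathcal A\subset\mathcal B$.

(c) $\|h\|_\infty\le(1+\vartheta)/\sigma_0^2$.

PBHT assume $\mathcal A\subset\mathcal B$, and for the unrestricted LASSO they add the hypothesis $q_n\log p/n\to0$. The lemma shows that both are automatic.

### 3.5 LASSO solution

For $J\subset\{1,\dots,p\}$, let $\hat\theta$ be any solution of

$$
\min\big\{\|\widetilde Y-\mathbf X\zeta\|_n^2+\mu\|\zeta\|_1:\ \zeta_{J^c}=0\big\},\tag{3}
$$

and let $\widehat{\mathcal A}$ be its support. The two estimators of PBHT correspond to $J=\widehat{\mathcal B}$ and $J=\{1,\dots,p\}$. Our results hold for both, and for all solutions simultaneously. The penalty $\mu=\mu_n$ ranges over the same sequences as in PBHT:

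$$
\mu_n=o(n^{-\kappa_2}),\qquad \mu_n\,n^{(1-\kappa)/2}\to\infty .\tag{4}
$$

### 3.6 Consistency of variable selection

Fix any $c>1$. Take $\tau_n=d_1\sqrt{\log p/n}$, with a constant $d_1>48\sqrt{2c+2}$.

**Proposition 1.** There is an event $\mathcal E$ of probability $1-O(n^{-c})$ on which $\widehat{\mathcal B}=\mathcal B$ and

$$
\|S_{\mathcal B\mathcal B}-\Sigma_{\mathcal B\mathcal B}\|\le Cr_n,\qquad
\max_j\|X_j\|_n\le C,\qquad \|(S-\Sigma)h\|_\infty=o(1).
$$

**Theorem 1.** Under (4), there is a constant $a>0$ such that

$$
\mathbb P(\widehat{\mathcal A}\subset\mathcal A)\ge1-O(n^{-c})-O\big(e^{-an\mu_n^2/\sigma_1^2}\big).\tag{5}
$$

The last term always tends to zero. It is $O(n^{-c})$ whenever $n\mu_n^2/\sigma_1^2\ge(c/a)\log n$, and in particular for every penalty in (4) if $\kappa_0<\kappa_1$.

**Theorem 2.** Under (4),

$$
\mathbb P(\mathcal A\subset\widehat{\mathcal A})\ \ge\ \mathbb P\big(\operatorname{sign}(\hat\theta_{\mathcal A})=s\big)\ \ge\ 1-O(n^{-c}).
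$$

Thus $\mathbb P(\widehat{\mathcal A}=\mathcal A)\to1$ throughout the range (4). Both theorems come from the next lemma, which is deterministic and holds for an arbitrary vector $\widetilde Y$. Write

$$
\Delta=\widetilde Y-\mathbf X\theta,\qquad D=\|\Delta\|_n .
$$

Let $g$ be the sample version of $h$: it is supported on $\mathcal A$, and $g_{\mathcal A}=S_{\mathcal A\mathcal A}^{-1}s$.

**Lemma 2.** Let $J\supset\mathcal A$ and $\min_{j\in\mathcal A}|\theta_j|\ge\eta>0$. Suppose that, for positive numbers $m,b,\gamma$,

$$
S_{\mathcal A\mathcal A}\succeq m^2I,\qquad \max_j\|X_j\|_n\le b,\qquad
\|(Sg)_{\mathcal A^c}\|_\infty\le1-\gamma,\qquad \mu\|g\|_\infty\le\eta .\tag{6}
$$

Then every solution of (3) has the following properties.

(i) If $D<\gamma\mu/(2b)$, then $\hat\theta_{\mathcal A^c}=0$.

(ii) If $D+bD^2/(\gamma\mu)<m\eta/2$, then $\operatorname{sign}(\hat\theta_{\mathcal A})=s$.

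**Lemma 3.** Under (4), condition (6) holds on $\mathcal E$ with $m=\sigma_0/2$, $b=C$, $\gamma=(1-\delta)/2$ and $\eta=\eta_n$.

### 3.7 Effect of projection

It remains to bound $D$. This is the only place where the principal components enter.

**Proposition 2.** There is a random variable $W$ with $\mathbb P(W>x)\le2^{K/2}e^{-x/4}$ for all $x\geq 0$ such that, on $\mathcal E$,

$$
D^2\le Cr_n^2+\sigma_\varepsilon^2W/n .
$$

The variable $W$ measures the noise that survives the projection. It produces the last term of (5), which PBHT omit. The example of Section 2.1 shows that this term cannot be dropped.

**Proposition 3.** Model (1) satisfies A1–A8 and A3′, with $K=M=2$ and $\kappa_0=\kappa_1=\kappa_2=\frac14$. Let $\mu_n=t_n\sigma_1/\sqrt n$, where $t_n\to\infty$ and $t_n=o(n^{1/8})$. Then (4) holds, and for both estimators

$$
\mathbb P(\widehat{\mathcal A}\not\subset\mathcal A)\ge(1-o(1))\,\mathbb P\big(|N(0,1)|>t_n\big)-O(n^{-c}).
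$$

For $t_n=(\log n)^{1/4}$ the right side is $n^{-o(1)}$. So no polynomial bound holds on the whole range (4), and the last term of (5) is correct up to the value of $a$.

## 4 Further topics

Lemma 2 requires no independence between $\Delta$ and $\mathbf X$. It therefore applies to any pre-conditioner: if (6) holds with fixed $m,b,\gamma$, a fit with $\|\widetilde Y-\mathbf X\theta\|_n=o(\mu_n)$ selects $\mathcal A$ whenever $\mu_n=O(\eta_n)$.

Proposition 2 never estimates an individual eigenvector. For bounded $K$, the only eigenvalue gap used in the proofs is $\lambda_K-\lambda_{K+1}$.

The convention that $\beta$ is bounded cannot simply be removed. If $\beta$ is multiplied by $n$ in (1), conditions A1–A8 still hold but $\sigma_\varepsilon\ge n$. The proof of Proposition 3 then gives $\mathbb P(\widehat{\mathcal A}\subset\mathcal A)\to0$.

## Appendix

We quote one result (Davidson & Szarek 2001, Theorem II.13). If $G$ is an $n\times k$ matrix of independent $N(0,1)$ entries and $k\le n$, then with probability at least $1-2e^{-t/2}$ all its singular values are within $\sqrt k+\sqrt t$ of $\sqrt n$.

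Let $\widehat\Gamma$ be the second-moment matrix of $n$ independent $N_k(0,\Gamma)$ vectors. It is distributed as $\Gamma^{1/2}(G^TG/n)\Gamma^{1/2}$. Hence, for $k\le t\le n$,

$$
\mathbb P\Big(\|\widehat\Gamma-\Gamma\|>8\|\Gamma\|\sqrt{t/n}\Big)\le2e^{-t/2}.\tag{7}
$$

### Proof of Lemma 1

(a) By A4 and (2),

$$
\bar q_n\rho_n^2\sigma_0^2\sigma_{yy}\le\sum_j\Sigma_{jy}^2=\sum_{k\le K}\lambda_k\beta_k^2\le\lambda_1\sigma_{yy}.
$$

So $\bar q_n\rho_n^2\le C$, while $\log p/n=o(\rho_n^2)$.

(b) The first claim follows from A3, A5 and $\lambda_k\ge C_0$. The $K$ vectors $(\mathbf u_k)_{\mathcal B}$ are therefore nearly orthonormal, so $\bar q_n\ge K$. In particular $\mathcal B\neq\emptyset$, so $\theta\ne0$. By (2), $\|\theta_{\mathcal B^c}\|_2=o(r_n)=o(\eta_n)$, and A6 forces $\theta_{\mathcal B^c}=0$.

(c) By block inversion, row $j$ of $\Sigma_{\mathcal A\mathcal A}^{-1}$ is, up to ordering, its diagonal entry times $(1,-\Sigma_{j\mathcal A_j}\Sigma_{\mathcal A_j\mathcal A_j}^{-1})$. The diagonal entry is at most $\sigma_0^{-2}$. Now apply A8. ∎

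### Proof of Proposition 1

Let $(x,y)$ denote one observation. Applying (7) to $x_{\mathcal B}$ with $t=Cn^{\kappa_1}\ge\bar q_n$ gives the bound on $S_{\mathcal B\mathcal B}$, with failure probability $O(n^{-c})$.

Next apply (7), for each $j$, to the triple $(x_j,\,y,\,h^Tx)$ scaled to unit variances. Here $\|\Gamma\|\le3$. Take $t=(2c+2)\log p$, which is $o(n)$ by Lemma 1. Outside an event of probability $2p\cdot p^{-c-1}\le2n^{-c}$, all sample second moments of all these triples are within $\omega=24\sqrt{t/n}$ of their expectations. We have $2\omega<\tau_n=o(\rho_n)$ and $\omega\to0$. There are three consequences.

- The absolute sample correlation of $X_j$ with $Y$ is at most $\omega/(1-\omega)<\tau_n$ for $j\notin\mathcal B$. It is at least $(\rho_n-\omega)/(1+\omega)>\tau_n$ for $j\in\mathcal B$. So $\widehat{\mathcal B}=\mathcal B$.
- $\|X_j\|_n^2\le(1+\omega)\Sigma_{jj}\le C$.
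- Since $\operatorname{Var}(h^Tx)=s^T\Sigma_{\mathcal A\mathcal A}^{-1}s\le q_n/\sigma_0^2$, we get $\|(S-\Sigma)h\|_\infty\le C\omega\sqrt{q_n}$. This tends to zero by Lemma 1(a,b).

If Step 1 uses a second sample, let $\mathcal E$ require these bounds for both samples. ∎

### Proof of Lemma 2

Put $\nu=\mu/2$, $z=Sg$ and $\theta^0=\theta-\nu g$. By (6), $\theta^0$ has the same support and signs as $\theta$, and $|\theta^0_j|\ge\eta/2$ on $\mathcal A$. Also $z_{\mathcal A}=s$, and $|z_j|\le1-\gamma$ off $\mathcal A$. (Thus $\theta^0$ solves (3) when $\Delta=0$.) Let $d=\hat\theta-\theta^0$, a vector supported on $J$.

The optimality conditions for (3) say that, for $j\in J$,

$$
\langle X_j,\widetilde Y-\mathbf X\hat\theta\rangle_n=\nu\hat z_j,\qquad\text{where }|\hat z_j|\le1\text{ and }\hat z_j\hat\theta_j=|\hat\theta_j| .
$$

Since $\widetilde Y-\mathbf X\hat\theta=\nu\mathbf Xg+\Delta-\mathbf Xd$, they can be written as

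$$
\nu(\hat z_j-z_j)=\langle X_j,\Delta-\mathbf Xd\rangle_n,\qquad j\in J.\tag{8}
$$

The product

$$
d_j(\hat z_j-z_j)=(|\hat\theta_j|-z_j\hat\theta_j)+(|\theta^0_j|-\hat z_j\theta^0_j)
$$

is nonnegative, and it is at least $\gamma|d_j|$ when $j\notin\mathcal A$. Multiplying (8) by $d_j$ and summing gives $\langle\mathbf Xd,\Delta-\mathbf Xd\rangle_n\ge\gamma\nu\|d_{\mathcal A^c}\|_1$. Expanding the squared norm of $\Delta=\mathbf Xd+(\Delta-\mathbf Xd)$, we obtain

$$
\boxed{\ \|\Delta-\mathbf Xd\|_n^2+\|\mathbf Xd\|_n^2+\gamma\mu\|d_{\mathcal A^c}\|_1\le D^2.\ }\tag{9}
$$

(i) By (8) and the first term of (9), each $j\in J\setminus\mathcal A$ has $|\hat z_j|\le1-\gamma+bD/\nu<1$. Hence $\hat\theta_j=0$.

(ii) By the other two terms of (9),

$$
m\|d_{\mathcal A}\|_2\le\|\mathbf X_{\mathcal A}d_{\mathcal A}\|_n\le\|\mathbf Xd\|_n+b\|d_{\mathcal A^c}\|_1\le D+\frac{bD^2}{\gamma\mu}<\frac{m\eta}2 .
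$$

So $|d_j|<|\theta_j^0|$ on $\mathcal A$, and the signs are preserved. ∎

### Proof of Lemma 3

Since $\mathcal A\subset\mathcal B$, on $\mathcal E$ we have $\|S_{\mathcal A\mathcal A}-\Sigma_{\mathcal A\mathcal A}\|\le Cr_n$. The eigenvalues of $S_{\mathcal A\mathcal A}$ therefore lie in $[\sigma_0^2/4,\,C]$. From $S_{\mathcal A\mathcal A}(g-h)_{\mathcal A}=(\Sigma_{\mathcal A\mathcal A}-S_{\mathcal A\mathcal A})h_{\mathcal A}$ we get

$$
\|g-h\|_2\le Cr_n\sqrt{q_n}\le Cn^{\kappa_1-1/2}\to0 .
$$

By Lemma 1(c), $\|g\|_\infty\le C$, so $\mu_n\|g\|_\infty=o(\eta_n)$. For $j\notin\mathcal A$, A7 and Proposition 1 give

$$
|(Sg)_j|\le|(\Sigma h)_j|+|((S-\Sigma)h)_j|+\|X_j\|_n\|\mathbf X(g-h)\|_n\le\delta+o(1)\le1-\gamma .
$$

The bound on the columns is part of Proposition 1. ∎

### Proof of Proposition 2

Let $P$ be the projection that Steps 1 and 2 would produce with $\mathcal B$ in place of $\widehat{\mathcal B}$. It has rank at most $K$ and is a function of the predictors only, so it is independent of $\varepsilon$. Hence $W=\|P\varepsilon\|_2^2$ is stochastically at most $\chi^2_K$. The tail bound follows from $\mathbb Ee^{\chi_K^2/4}=2^{K/2}$.

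On $\mathcal E$ we have $\widetilde Y=PY$, so by Pythagoras' theorem

$$
D^2=\|(I-P)\mathbf X\theta\|_n^2+\sigma_\varepsilon^2W/n .
$$

Let $T$ be the sample covariance of the predictors in $\mathcal B$ from which the $\tilde{\mathbf u}_k$ are computed; with a single sample, $T=S_{\mathcal B\mathcal B}$. Let $Q$ be the projection in $\mathbb R^{\mathcal B}$ on the orthogonal complement of $\tilde{\mathbf u}_1,\dots,\tilde{\mathbf u}_K$. We have $\mathbf X\theta=\mathbf X_{\mathcal B}\theta_{\mathcal B}$, and $\mathbf X_{\mathcal B}(I-Q)\theta_{\mathcal B}$ lies in the range of $P$. Therefore

$$
\|(I-P)\mathbf X\theta\|_n\le\|\mathbf X_{\mathcal B}Q\theta_{\mathcal B}\|_n\le C\|Q\theta_{\mathcal B}\|_2 .
$$

By (2), it suffices to show that $\|Qw\|_2\le Cr_n$ for $w=(\mathbf u_k)_{\mathcal B}$ and $k\le K$. The rows in $\mathcal B$ of the equation $\Sigma\mathbf u_k=\ell_k\mathbf u_k$ give

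$$
(\ell_kI-T)w=(\Sigma_{\mathcal B\mathcal B}-T)w+\Sigma_{\mathcal B\mathcal B^c}(\mathbf u_k)_{\mathcal B^c}.
$$

The right side has norm at most $Cr_n$, by Proposition 1 and Lemma 1(b). By interlacing and Weyl's inequality, every eigenvalue of $T$ after the $K$th is at most $\ell_{K+1}+Cr_n\le\ell_k-C_0/2$. Since $Q$ commutes with $T$,

$$
\tfrac12C_0\|Qw\|_2\le\|(\ell_kI-T)Qw\|_2=\|Q(\ell_kI-T)w\|_2\le Cr_n .\qquad∎
$$

### Proof of Theorems 1 and 2

On $\mathcal E$, both choices of $J$ contain $\mathcal A$, and Lemma 3 shows that Lemma 2 applies.

*Theorem 1.* By (4), $r_n=o(\mu_n)$. So by Proposition 2, the hypothesis of Lemma 2(i) holds if $W\le a_0n\mu_n^2/\sigma_\varepsilon^2$, where $a_0=\gamma^2/(8b^2)$. Since $\sigma_\varepsilon^2\le C(1\vee\sigma_1^2)$, this fails with probability at most

$$
2^{K/2}\big(e^{-an\mu_n^2}+e^{-an\mu_n^2/\sigma_1^2}\big)
$$

for some constant $a>0$. The first term is $O(n^{-c})$ because $n\mu_n^2\ge n^{\kappa_1}$. This proves (5). The remaining assertions hold because $n\mu_n^2/(\sigma_1^2n^{\kappa-\kappa_0})\to\infty$, by A2 and (4).

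*Theorem 2.* With probability $1-O(n^{-c})$ we have $W\le4c\log n$, and then $D^2\le Cn^{\kappa-1}\log n$ on $\mathcal E$. Since $\mu_n\ge n^{(\kappa-1)/2}$, A6 gives

$$
D+\frac{bD^2}{\gamma\mu_n}\le Cn^{(\kappa-1)/2}\log n=o(\eta_n).
$$

So Lemma 2(ii) applies. ∎

### Proof of Proposition 3

In (1) we have $\sigma_0=1$, $(\lambda_1,\lambda_2)=(3,1)$, $\theta=(1,0,\dots,0)^T$, $\mathcal A=\{1\}$ and $\mathcal B=\{1,2\}$. We may take $\rho_n\asymp n^{-1/8}$ and $\eta_n=1$. The left sides of A5 and A7 equal $0$ and $\frac13$, and A8 is vacuous. Also $\log p=\log n$, which satisfies the requirement $\log p=O(n^\alpha)$ of A3′. Finally $\mu_n=t_nn^{-3/8}$ satisfies (4).

Let $R=X_2-(S_{12}/S_{11})X_1$, which is orthogonal to $X_1$. The event $F=\{|S_{12}|\le S_{11},\ \|R\|_n\ge1\}$ depends only on $\mathbf X$. Its probability tends to one, because $S_{12}/S_{11}\to\frac13$ and $\|R\|_n^2\to\frac83$ in probability.

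On $\mathcal E\cap F$, the vector $\widetilde Y$ is the projection of $Y$ on the span of $X_1$ and $X_2$, and this span contains $R$. If also $\widehat{\mathcal A}\subset\{1\}$, the optimality conditions for $j=1,2$ give

$$
\sigma_\varepsilon|\langle R,\varepsilon\rangle_n|=|\langle R,\widetilde Y-\mathbf X\hat\theta\rangle_n|\le\frac{\mu_n}2\Big(1+\frac{|S_{12}|}{S_{11}}\Big)\le\mu_n .
$$

Given $\mathbf X$, the variable $\sigma_\varepsilon\langle R,\varepsilon\rangle_n$ is centered normal with variance $\sigma_\varepsilon^2\|R\|_n^2/n$, which is at least $\sigma_1^2/n$ on $F$. Hence

$$
\mathbb P(\widehat{\mathcal A}\not\subset\mathcal A)\ge\mathbb P(F)\,\mathbb P\big(|N(0,1)|>t_n\big)-\mathbb P(\mathcal E^c).\qquad∎
$$
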